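# A Short Proof of the Universal Average-Case Optimality of Polyak Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak momentum (PM) is tuned from the two extreme eigenvalues of a quadratic objective, while an average-case optimal method is tuned from the whole spectral distribution. Scieur and Pedregosa showed that the parameters of the second nevertheless converge to those of the first whenever the spectral density is positive. Their argument quotes Rakhmanov's theorem on orthogonal polynomials, which carries all of the difficulty. We give a short, self-contained proof, based on one shift operator and one telescoping sum. It proves Rakhmanov's theorem on the interval along the way, uses no complex analysis, and bounds the speed of convergence.

## 1 Introduction

The heavy-ball method of Polyak (1964), or Polyak momentum (PM), adds to each gradient step a fixed multiple of the previous displacement. Its step-size and momentum come from a *worst-case* analysis over quadratics with Hessian eigenvalues in an interval $[\ell,L]$.

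An *average-case* analysis draws the quadratic at random and minimizes the expected error. The best method then has parameters that change at each iteration and depend on the distribution of the eigenvalues. Scieur and Pedregosa (2020) proved that this dependence fades: for every positive density on $[\ell,L]$, the parameters tend to those of PM.

They derive this by a change of normalization from two asymptotic results, due to Rakhmanov (1983) and to Máté, Nevai and Totik (1985). These are equivalent forms of what is known as Rakhmanov's theorem. A complete proof along these lines must therefore include a proof of that theorem, which suggests the following question.

> **Question.** Can convergence to PM be derived directly from the three-term recurrence, without any asymptotic theory of orthogonal polynomials?

Our **main contribution** is such a derivation. Positivity of the density lets us write multiplication by the rescaled eigenvalue as $T+T^*$, where $T$ shifts an orthonormal sequence of weighted sines. Testing $T-T^*$ against the three-term recurrence gives a telescoping sum, and completing a square gives the limits of the recurrence coefficients.

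### 1.1 Related work

**Average-case analysis.** The framework and the optimal methods are those of Pedregosa and Scieur (2020). That paper and Lacotte and Pilanci (2020) observed convergence to PM for particular distributions. Theorems 2 and 3 below are due to Scieur and Pedregosa (2020), and we contribute new proofs.

**Proofs of Rakhmanov's theorem.** The original proof (Rakhmanov, 1977, 1983) was simplified by Máté, Nevai and Totik (1985), Rakhmanov (1987) and Nevai (1991); see Simon (2005, Chapter 9 and §13.4). These are the simplest proofs we know of. To obtain the result on an interval from them, one

- transfers the measure to the unit circle and sets up the Szegő recurrence;
- proves weak convergence of the Bernstein–Szegő approximations;
- upgrades this to an $L^1$ limit, by Hölder-type inequalities and an approximation argument;
- bounds the recurrence coefficients on the circle by the $L^1$ error;
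- returns to the interval through the Szegő–Geronimus relations.

Khrushchev (2001) gave another proof on the circle, using Schur functions. Denisov (2004) extended the theorem to allow atoms outside the interval. Remling (2011) works on the real line, using the Breimesser–Pearson theorem and the theory of reflectionless operators. Lemmas 1 and 2 below replace the five stages above and use none of these tools.

**Commutator methods.** The ideas closest to ours come from operator theory. Putnam (1956) studied Jacobi matrices through commutators. Dombrowski (1978) showed that absolutely continuous spectrum keeps the off-diagonal entries away from zero, a qualitative ancestor of Lemma 2. Dombrowski (1984) treats a Jacobi matrix as the real part of a weighted shift along the polynomial basis. Summing the diagonal of $T^*T-TT^*$ over an almost invariant finite-dimensional subspace is the device behind the theorem of Berger and Shaw (1973), in particular in Voiculescu's (1980) treatment.

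We borrow that device. What we add is the choice of $T$ as an *unweighted* shift along a *different* orthonormal sequence, for which the estimate is sharp enough to identify the limits. We have not found this argument in the literature.

**Notation.** Vectors and matrices are in boldface. We write $\mu'$ for the density of the absolutely continuous part of a measure $\mu$, and $T^*$ for the adjoint of an operator $T$.

## 2 The Average-Case Framework

We consider the problem

$$
\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top \boldsymbol H(\boldsymbol x-\boldsymbol x^\star),
\tag{OPT}
$$

where $\boldsymbol H$ is a random symmetric matrix with eigenvalues in $[\ell,L]$, and $0<\ell<L$. The initial error $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol H$, and its second-moment matrix is a positive multiple of the identity.

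### 2.1 Spectral distributions and orthogonal polynomials

The **expected spectral distribution** $\mu$ is the law of a uniformly chosen eigenvalue of $\boldsymbol H$. We assume that its support is infinite. Let $\mathcal H$ be the real Hilbert space $L^2(\lambda\,d\mu)$, with inner product

$$
\langle\varphi,\psi\rangle=\int\varphi(\lambda)\psi(\lambda)\,\lambda\,d\mu(\lambda).
$$

The **residual orthogonal polynomials** $P_0,P_1,\dots$ are orthogonal in $\mathcal H$, with $\deg P_t=t$ and $P_t(0)=1$. We use three textbook facts (for the first two, see Szegő, 1975, §§3.2–3.3).

1. All zeros of $P_t$ lie in $(\ell,L)$. Hence $P_t>0$ on $(-\infty,\ell]$.
2. There is a three-term recurrence, with $a_1=1$ and $P_{-1}=0$:
$$
P_t=(a_t+b_t\lambda)P_{t-1}+(1-a_t)P_{t-2}.
\tag{1}
$$
3. Polynomials are dense in $\mathcal H$, by the Weierstrass theorem.

### 2.2 Optimal methods

The next result explains what $a_t$ and $b_t$ mean for optimization. It plays no part in computing their limits.

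**Theorem 1** (Pedregosa and Scieur, 2020). *Among first-order methods with coefficients fixed in advance, the expected error on* (OPT) *is minimized by $\boldsymbol x_1=\boldsymbol x_0+b_1\nabla f(\boldsymbol x_0)$ and*

$$
\boldsymbol x_t=\boldsymbol x_{t-1}+(a_t-1)(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})+b_t\nabla f(\boldsymbol x_{t-1}).
$$

*This method satisfies*

$$
\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\mathbb E\|\boldsymbol x_0-\boldsymbol x^\star\|^2\int P_t^2\,d\mu .
\tag{2}
$$

### 2.3 Polyak momentum

Set

$$
\rho=\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\in(0,1),\qquad h=\Big(\frac{2}{\sqrt L+\sqrt\ell}\Big)^2 .
$$

Polyak momentum is the iteration

$$
\boldsymbol x_t=\boldsymbol x_{t-1}+\rho^2(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-h\nabla f(\boldsymbol x_{t-1}).
\tag{PM}
$$

## 3 A Short Road to Polyak Momentum

> **Theorem 2 (Main result).** *Let $\mu$ be supported in $[\ell,L]$, with $\ell>0$, and suppose that $\mu'>0$ almost everywhere on this interval. Then*
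> $$\lim_{t\to\infty}(a_t-1)=\Big(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\Big)^2,\qquad \lim_{t\to\infty}b_t=-\Big(\frac{2}{\sqrt L+\sqrt\ell}\Big)^2 .$$

The density need not be continuous, bounded, or bounded away from zero, and $\mu$ may have a singular part. The proof is organized as follows.

- Step 0 rescales the interval and normalizes the polynomials.
- Step 1 builds the shift. Positivity of the density is used only here.
- Step 2 obtains the limits of the orthonormal recurrence from a telescoping sum.
- Step 3 reads off the momentum and the step-size.

**Step 0: Normalization.** The affine function

$$
m(\lambda)=\frac{2(L+\ell)-4\lambda}{L-\ell}=\rho+\frac1\rho-\frac h\rho\,\lambda
$$

maps $[\ell,L]$ onto $[-2,2]$, with $m(\ell)=2$. The polynomials $Q_t=P_t/\|P_t\|$ form an orthonormal basis of $\mathcal H$. In this basis the recurrence reads

$$
mQ_{t-1}=\alpha_tQ_t+\beta_tQ_{t-1}+\alpha_{t-1}Q_{t-2}\qquad(t\ge1),
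\tag{3}
$$

where $\alpha_t=\langle mQ_{t-1},Q_t\rangle$, $\beta_t=\langle mQ_{t-1},Q_{t-1}\rangle$, $Q_{-1}=0$ and $\alpha_0=0$. The leading coefficient of $Q_t$ has sign $(-1)^t$, so $\alpha_t>0$ for $t\geq1$.

**Step 1: Construction of the shift.**

**Lemma 1.** *There are a unit vector $e_1\in\mathcal H$ and a linear operator $T$ on $\mathcal H$ with $\|T\|\le1$ such that, for all $\varphi\in\mathcal H$,*

$$
T\varphi+T^*\varphi=m\varphi,\qquad \|T\varphi\|^2-\|T^*\varphi\|^2=\langle\varphi,e_1\rangle^2 .
\tag{4}
$$

*Proof.* Parametrize $[\ell,L]$ by $\theta\in[0,\pi]$ through $m(\lambda)=2\cos\theta$. By hypothesis, $\lambda\,d\mu$ becomes $w(\theta)\,d\theta$ with $0<w<\infty$, plus possibly a measure carried by a Lebesgue-null set $N$. For $k\ge0$ define

$$
e_k=\sqrt{\frac{2}{\pi w(\theta)}}\,\sin k\theta\quad\text{off }N,\qquad e_k=0\quad\text{on }N.
$$

The weight cancels in the inner product, so $e_1,e_2,\dots$ are orthonormal. Also $e_0=0$, and the addition formula for sines gives

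$$
me_k=e_{k+1}+e_{k-1}\qquad(k\ge1).
$$

Multiplication by $m$ thus preserves the closed span $E$ of the $e_k$. Being symmetric, it also preserves $E^\perp$. Define

$$
Te_k=e_{k+1}\quad(k\ge1),\qquad T\varphi=\tfrac12m\varphi\quad(\varphi\in E^\perp).
$$

Since $|m|\le2$ on $[\ell,L]$, we have $\|T\|\le1$. The adjoint satisfies $T^*e_k=e_{k-1}$, and $T^*=T$ on $E^\perp$. This gives the first identity in (4). It also gives

$$
\|T\varphi\|^2-\|T^*\varphi\|^2=\sum_{k\ge1}\langle\varphi,e_k\rangle^2-\sum_{k\ge2}\langle\varphi,e_k\rangle^2=\langle\varphi,e_1\rangle^2. \qquad\square
$$

**Step 2: The telescoping sum.** Let $\varepsilon_t$ be the distance in $\mathcal H$ from $e_1$ to the polynomials of degree less than $t$. Since polynomials are dense,

$$
\varepsilon_t^2=1-\sum_{j<t}\langle Q_j,e_1\rangle^2\longrightarrow0 .
$$

**Lemma 2.** *For every $t\ge1$, we have $|\alpha_t-1|\le\varepsilon_t$ and $|\beta_t|\le2\varepsilon_t$. In particular, $\alpha_t\to1$ and $\beta_t\to0$.*

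*Proof.* Let $K=T-T^*$ and $c_t=\langle TQ_{t-1},Q_t\rangle$. The operator $K$ is antisymmetric, and $K\varphi=2T\varphi-m\varphi$. Therefore

$$
\begin{aligned}
\langle KQ_{t-1},Q_t\rangle&=2c_t-\alpha_t,\\
\langle KQ_{t-1},Q_{t-1}\rangle&=0,\\
\langle KQ_{t-1},Q_{t-2}\rangle&=-(2c_{t-1}-\alpha_{t-1}).
\end{aligned}
$$

By (4), $\langle K\varphi,m\varphi\rangle=\|T\varphi\|^2-\|T^*\varphi\|^2=\langle\varphi,e_1\rangle^2$. Taking the inner product of (3) with $KQ_{t-1}$ thus gives

$$
\langle Q_{t-1},e_1\rangle^2=\alpha_t(2c_t-\alpha_t)-\alpha_{t-1}(2c_{t-1}-\alpha_{t-1}).
$$

The right side telescopes. Since $\alpha_0=0$, summing yields

$$
\boxed{\,1-\varepsilon_t^2=2\alpha_tc_t-\alpha_t^2\,}
\tag{5}
$$

The vector $TQ_{t-1}$ has norm at most $1$. Its coordinate along $Q_t$ is $c_t$, and by (4) its coordinate along $Q_{t-1}$ is $\beta_t/2$. Hence $c_t^2+\beta_t^2/4\le1$, and in particular $c_t\le 1$. We can now bound the right side of (5) in two ways:

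$$
1-\varepsilon_t^2\le2\alpha_t-\alpha_t^2=1-(\alpha_t-1)^2,\qquad\quad
1-\varepsilon_t^2\le c_t^2\le1-\beta_t^2/4 .\qquad\square
$$

The limits in Lemma 2 are Rakhmanov's theorem, normalized to the interval $[-2,2]$.

**Step 3: Momentum and step-size.** It remains to find the limit of $Q_t(0)/Q_{t-1}(0)$. This is an easy case of Poincaré's theorem on recurrences, which we prove directly.

For $\lambda\le\ell$, let $u_t(\lambda)=\alpha_tQ_t(\lambda)/Q_{t-1}(\lambda)$, which is positive. Omitting the argument $\lambda$, recurrence (3) becomes

$$
u_1=m-\beta_1,\qquad u_{t+1}=m-\beta_{t+1}-\frac{\alpha_t^2}{u_t}.
\tag{6}
$$

Positivity gives $\alpha_t^2/(m-\beta_{t+1})<u_t\le m-\beta_t$. By Lemma 2, $\liminf u_t$ and $\limsup u_t$ are therefore positive and finite. The map $u\mapsto m-1/u$ is continuous and increasing on $(0,\infty)$, so taking lower and upper limits in (6) shows that both solve

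$$
u+\frac1u=m(\lambda).
$$

At $\lambda=\ell$ the only solution is $1$, so $u_t(\ell)\to1$. At $\lambda=0$ the solutions are $\rho$ and $1/\rho$. Since $m(0)>m(\ell)$, induction on (6) gives $u_t(0)\ge u_t(\ell)$. This excludes $\rho<1$, and so

$$
u_t(0)\longrightarrow1/\rho .
\tag{7}
$$

Finally, divide (3) by $\alpha_tQ_t(0)=u_t(0)Q_{t-1}(0)$, use $P_j=Q_j/Q_j(0)$, and compare with (1). We obtain

$$
a_t=\frac{\rho+1/\rho-\beta_t}{u_t(0)}\longrightarrow1+\rho^2,\qquad
b_t=-\frac{h}{\rho\,u_t(0)}\longrightarrow-h .
\tag{8}
$$

This proves Theorem 2. $\blacksquare$

## 4 Asymptotic Rate of the Expected Error

The companion result of Scieur and Pedregosa on the expected error also follows from (7).

**Theorem 3.** *Under the hypotheses of Theorem 2, the average-case optimal method satisfies*

$$
\lim_{t\to\infty}\left(\frac{\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2}{\mathbb E\|\boldsymbol x_0-\boldsymbol x^\star\|^2}\right)^{1/t}=\rho^2 .
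$$

*Proof.* Since $\|P_t\|=1/Q_t(0)$, we have $\|P_t\|/\|P_{t-1}\|=\alpha_t/u_t(0)\to\rho$. Hence $\|P_t\|^{1/t}\to\rho$. The claim follows from (2) and

$$
\frac{\|P_t\|^2}{L}\le\int P_t^2\,d\mu\le\frac{\|P_t\|^2}{\ell}.\qquad\square
$$

## 5 Discussion: How Fast the Parameters Converge

Scieur and Pedregosa ask at what speed the optimal parameters approach those of PM. Lemma 2 holds at every iteration, so it gives an upper bound.

**Corollary 4.** *Under the hypotheses of Theorem 2, there is a constant $C$, depending on $\mu$, such that for all $t\ge1$,*

$$
|a_t-1-\rho^2|+|b_t+h|\le C\sum_{s=0}^t\rho^{\,t-s}\varepsilon_s .
$$

*Proof.* Let $\delta_t=u_t(0)-1/\rho$. By (6),

$$
\delta_{t+1}=-\beta_{t+1}+\frac{\rho\,\delta_t+1-\alpha_t^2}{u_t(0)} .
$$

For large $t$ we have $u_t(0)\ge1$, by (7). Lemma 2 and $\varepsilon_{t+1}\le\varepsilon_t\le1$ then give $|\delta_{t+1}|\le\rho|\delta_t|+5\varepsilon_t$. Iterate this inequality, and note that by (8) the quantity to be bounded is $O(|\delta_t|+\varepsilon_t)$. The finitely many initial steps are absorbed into $C$, because $\varepsilon_0=1$. $\square$

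When $\mu$ is absolutely continuous, the function being approximated is given by

$$
e_1(\lambda)^2=\frac{8\sqrt{(L-\lambda)(\lambda-\ell)}}{\pi(L-\ell)^2\,\lambda\,\mu'(\lambda)},\qquad e_1\ge0 .
$$

**Example 1 (Marchenko–Pastur law with ratio below one).** Here $\mu'$ is proportional to $\sqrt{(L-\lambda)(\lambda-\ell)}/\lambda$, so $e_1$ is constant. Thus $\varepsilon_t=0$ for $t\ge1$, and the parameters converge geometrically.

**Example 2 (Uniform law).** Here $e_1$ is Hölder continuous with exponent $1/4$, as it is for any Lipschitz density bounded away from zero. Jackson's theorem states that a function with Hölder exponent $\gamma\in(0,1]$ on a compact interval is within $O(t^{-\gamma})$, uniformly, of a polynomial of degree less than $t$ (Rivlin, 1969, Chapter 1). The parameters therefore converge at rate $O(t^{-1/4})$. We do not claim that this exponent is sharp.

## 6 Conclusion and Perspectives

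The universality of Polyak momentum reduces to identity (5). Every positive density gives the same shift, in a basis that depends on the density. What remains of the distribution in the bounds of Lemma 2 is the error $\varepsilon_t$ of approximating one function by polynomials, and this error always tends to zero.

Two directions seem natural. One is to determine the exact speed of convergence under smoothness assumptions on the density. The other is to treat spectra made of several intervals, where the parameters need not converge and the shift would have to be replaced by another model operator.
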